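# How Far Known Moments Can Improve Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Xu and Gu estimate a mean to accuracy $\alpha$ under $\varepsilon$-differential privacy at a privacy cost of $T(\alpha)/(\varepsilon\alpha)$ samples, where $T$ is a known tail function. In this letter, we determine how far this cost can be lowered when the first $k$ central moments are also known exactly. We assume variance at most one, a tail function that is concave on a log-log scale, $\varepsilon\le1$ and small $\alpha$. In one dimension, the optimal cost is obtained by replacing $T(\alpha)$ with $1+\big(\sum_{j<k}1/T(2^{-j}\alpha)\big)^{-1}$. In the worst case over the values of the moments, our algorithm and lower bound match up to universal constants for every $k\le\infty$. For sub-Gaussian tails, order $\sqrt{\log(1/\alpha)}$ moments are necessary and sufficient to reach the Gaussian cost. Knowing all moments guarantees that cost if and only if $\int_0^1 db/(bT(b))=\infty$.**

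***Index Terms*—Differential privacy, mean estimation, lower bound, moment problem.**

## I. Introduction

The number of samples needed to estimate a mean depends on what is known about the population in advance. Without privacy, a bound on the variance already yields the Gaussian sample complexity. When the samples are sensitive, finer knowledge matters, because an algorithm has to limit the influence of every individual, including those far out in the tail. We use the standard formalization of this requirement.

**Definition 1 (Pure Differential Privacy [1]):** A randomized algorithm $M$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if, for all datasets $X,X'$ differing in one entry and all events $E$,
$$\mathbb P[M(X)\in E]\le e^{\varepsilon}\,\mathbb P[M(X')\in E].\tag{1}$$

Yang, Xu and Gu [2] proposed a general way to express prior knowledge. The samples come from $\mu+\mathcal D$, where $\mathcal D$ is centered, and the analyst has a *tail function* $T$ with
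$$\mathbb E_{Z\sim\mathcal D}\,(|Z|-T(b))_+\le b\qquad(0<b\le1).\tag{2}$$
Their algorithm clips the data to an interval of length about $T(\alpha)$ and adds noise. Table I compares its cost with other results. High-probability lower bounds under moment assumptions appear in [7].

**TABLE I. Former results (variance at most one)**

| Prior knowledge | Privacy cost | Reference |
|---|---|---|
| Gaussian | $\Theta(1/(\varepsilon\alpha))$ | [3], [4] |
| $q$-th central moment at most one | $\Theta(1/(\varepsilon\alpha^{q/(q-1)}))$ | [5], [6] |
| Tail function $T$ | $O(T(\alpha)/(\varepsilon\alpha))$ | [2] |

*The failure probability is constant. The term $1/\alpha^2$ and the cost of finding the range are omitted.*

The framework of [2] uses a moment bound and a complete distribution function in the same way: both only serve to compute $T$. A complete distribution function can be worth more. It gives the offset between the mean and the median, so private median estimators [8] avoid the tail whenever the density is bounded below near the median.

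Exact moments form a natural scale between these two extremes. One may know the variance of the noise, then its skewness and kurtosis, and so on. We know of no earlier bounds for private estimation along this scale. Gaucher et al. [9] show that knowing the covariance matters in high dimension, which is a different effect.

The closest work technically is that of Diakonikolas, Kane and Stewart [10] on robust Gaussian estimation. They show that order $\log^{1/2}(1/\eta)$ moments locate the mean of an $\eta$-corrupted Gaussian to within $O(\eta)$, and their moment-matching construction shows that order $\log^{1/4}(1/\eta)$ are needed. These results concern a single tail and differ quadratically.

This leads to our question. For a general tail function, how much of the privacy cost in [2] do $k$ known moments remove?

## II. Informal Statement of Results

Let $\mathcal C_T$ be the set of distributions with mean zero and variance at most one that satisfy (2). We call $T$ *regular* if $u\mapsto\log T(e^{-u})$ is nondecreasing and concave on $[0,\infty)$ and $1\le T(b)\le1/b$. The cap $1/b$ loses nothing, since the variance bound implies $\mathbb E(|Z|-1/b)_+\le b/4$. Bounded, sub-Gaussian, Weibull, log-normal and finite-variance power tails all have regular tail functions.

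Fix $k\in\{1,2,\dots,\infty\}$ and a reference distribution $\mathcal D_0\in\mathcal C_T$ whose first $k$ moments are finite. The analyst knows that $|\mu|\le R$, that $\mathcal D\in\mathcal C_T$, and that $\mathcal D$ has the same first $k$ moments as $\mathcal D_0$. Let $n_k(\mathcal D_0)$ be the least number of samples with which an $\varepsilon$-DP algorithm achieves $|\widehat\mu-\mu|\le\alpha$ with probability at least $1-\beta$ on every such population. The case $k=1$ is the finite-variance setting of [2].

Define the *effective radius*
$$T_k(\alpha)=\Bigg(\sum_{0\le j<k}\frac1{T(2^{-j}\alpha)}\Bigg)^{-1},\tag{3}$$
which is zero if the series diverges, and put
$$N_k=\log\frac1\beta\left(\frac1{\alpha^2}+\frac{1+T_k(\alpha)}{\varepsilon\alpha}\right)+\frac{\log R}{\varepsilon}.\tag{4}$$
Throughout, $0<\alpha,\varepsilon\le1$, $0<\beta\le1/8$ and $R\ge1$. Our main result is that, for regular $T$ and $\alpha$ below a universal constant,
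$$\sup_{\mathcal D_0}n_k(\mathcal D_0)=\Theta(N_k),$$
with constants that depend on neither $T$ nor $k$. The lower bound does not need unusual moments. With constants depending on the reference, it also holds for the moments of a suitably scaled Gaussian or Laplace distribution under the corresponding tail function.

The gain has a simple source. Clipping applies the function $x$ on $[-T,T]$, so its sensitivity is of order $T$. A rescaled Chebyshev polynomial of odd degree $k$ has the same slope at the origin, but amplitude only $T/k$ on that interval. Its expectation is no longer the mean, but the known moments tell us how to convert one into the other.

The difficulty is that the polynomial grows quickly outside the interval, where the population still has mass. The degree therefore has to be spread over the scales $T(2^{-j}\alpha)$, and this produces the sum in (3).

## III. Private Mean Estimation With Known Moments

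This section states the results. The proofs are in the supplementary material after the references. The letters $c,C$ denote positive universal constants unless stated otherwise.

Regularity gives $T(b/\lambda)\le\lambda T(b)$ for $\lambda\ge1$, and hence
$$T_k(b)\le T_k(b/\lambda)\le\lambda T_k(b).\tag{5}$$

### A. Technical Lemmas

In both lemmas, $T$ is regular, $a\in(0,1]$ and $t_j=T(2^{-j}a)$. The first lemma supplies our replacement for clipping. Its proof adapts the conserved-form argument used for orthogonal polynomials with slowly varying recurrence coefficients [11].

**Lemma 1 (Folding Function):** Let $k<\infty$ and $S=3000(1+T_k(a))$. There are an odd polynomial $p$ of degree at most $k$ and a number $B>0$ such that $\psi(x)=p(\max\{-B,\min\{x,B\}\})$ has the following properties for every $Z\sim\mathcal D\in\mathcal C_T$:

1. $|\psi|\le3S$, and $\psi$ is $27$-Lipschitz;
2. $\mathbb E\psi(Z+z)-\mathbb E\psi(Z+z')\ge(z-z')/2$ for $-5\le z'\le z\le5$;
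3. $\mathbb E|p(Z+z)-\psi(Z+z)|\le131a$ for $|z|\le5$.

The second lemma lets a small amount of mass imitate a shift, as far as $k$ moments can tell. It combines the sinc products of Denjoy–Carleman theory [12, Sec. 1.3] with a Legendre correction of the kind used in [10].

**Lemma 2 (Differentiation Rule):** Let $k\le\infty$ and suppose $s=T_k(a)>0$. Put $J(x)=\#\{j\ge0:t_j<|x|\}$. There is a function $w$ such that $\int pw=p'(0)$, with absolute convergence, for every polynomial $p$ of degree at most $k$, and
$$|w(x)|\le\frac{Cs^2}{\max\{s,|x|\}^4}\,2^{-J(x)}.\tag{6}$$

### B. Our Algorithm

As in [2], [3], [6], one half of the data is used to locate the mean roughly. The other half is folded and averaged.

> **Algorithm 1: DP Mean Estimation With $k<\infty$ Known Moments.**
>
> **Input:** Samples $X_1,\dots,X_n,X_1',\dots,X_n'$; parameters $\varepsilon,\alpha,R$; the function $T$; the first $k$ moments of $Z\sim\mathcal D$.
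>
> 1. Take $S,p,\psi$ from Lemma 1 with $a=\alpha/600$.
> 2. Compute the polynomial $\Phi(z)=\mathbb E\,p(Z+z)$ from the moments.
> 3. Draw an integer $\tilde\mu\in[-R,R]$ with probability proportional to $\exp\big(\frac\varepsilon2\#\{i:|X_i'-\tilde\mu|\le3\}\big)$.
> 4. Set $V=\frac1n\sum_i\psi(X_i-\tilde\mu)+\mathrm{Lap}\big(\frac{6S}{\varepsilon n}\big)$.
> 5. Let $\widehat z$ minimize $|\Phi(z)-V|$ over $[-5,5]$.
>
> **Output:** $\widehat\mu=\tilde\mu+\widehat z$.

**Theorem 1:** For every regular $T$, every $k\le\infty$ and every reference $\mathcal D_0$, we have $n_k(\mathcal D_0)\le CN_k$.

### C. Lower Bounds

**Theorem 2:** For every regular $T$, every $k\le\infty$ and every $\alpha\le c$, some reference $\mathcal D_0$ has $n_k(\mathcal D_0)\ge cN_k$.

The reference in Theorem 2 depends on the parameters. The next theorem treats a fixed reference whose tail agrees with $T$ up to a change of scale.

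**Theorem 3:** Let $T$ be regular. Let $Z_0\sim\mathcal D_0$ have a symmetric unimodal density $f$, finite Fisher information $I$, and finite moments through order $k\le\infty$. Suppose that the law of $2Z_0$ lies in $\mathcal C_T$ and that, for some $\kappa\in(0,1]$,
$$x^2f(\kappa x)\ge\kappa b\qquad\text{whenever }0<b\le1\text{ and }1\le x\le T(b).\tag{7}$$
Then $n_k(\mathcal D_0)\ge c'N_k$ for all $\alpha\le c'$, where $c'>0$ depends only on $\kappa$ and $I$.

### D. Several Dimensions

The multivariate case was left open in [2]. In $\mathbb R^d$, suppose that $\langle u,Z\rangle$ has law in $\mathcal C_T$ for every unit vector $u$, and that all mixed moments of $Z$ of degree at most $k$ are known. Range and accuracy are measured in the Euclidean norm.

**Theorem 4:** For regular $T$ and $k\le\infty$, the $\varepsilon$-DP sample complexity is at most
$$C\Big(d+\log\frac1\beta\Big)\left(\frac1{\alpha^2}+\frac{1+T_k(\alpha)}{\varepsilon\alpha}\right)+\frac{Cd\log R}\varepsilon.\tag{8}$$
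This is optimal up to a constant factor when $T(b)=\sqrt{\log(e/b)}$, $\alpha\le c$, and the known moments are those of $\mathcal N(0,\sigma^2I_d)$ for a sufficiently small absolute constant $\sigma$.

## IV. Theoretical Verification

### A. Particular Tails

Write $L=\log(1/\alpha)$. Comparing the sum in (3) with an integral gives Table II.

**TABLE II. The optimal factor multiplying $1/(\varepsilon\alpha)$, for small $\alpha$**

| Tail | $T(b)$, before capping at $1/b$ | Order of $1+T_k(\alpha)$ |
|---|---|---|
| Bounded by $K\in[1,1/\alpha]$ | $K$ | $1+K/k$ |
| Sub-Gaussian | $\log^{1/2}(e/b)$ | $1+\sqrt L/k$ |
| Sub-exponential | $\log(e/b)$ | $1+L/k$ |
| Weibull, fixed $\theta<1$ | $\log^{1/\theta}(e/b)$ | $L^{1/\theta}/\min\{k,L\}$ |
| Log-normal type | $\exp\sqrt{\log(1/b)}$ | $e^{\sqrt L}/\min\{k,\sqrt L\}$ |
| Power, $q\ge2$ | $b^{-1/(q-1)}$ | $1+\alpha^{-1/(q-1)}/\min\{k,q\}$ |

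At $k=1$ we recover the bound of [2]. In every row, $k$ moments divide that bound by $k$ until the gain saturates. In the first three rows it saturates at the Gaussian cost. In the last three, the tail remains expensive as $\alpha\to0$ even when every moment is known.

Theorem 3 applies to $T(b)=\min\{1/b,\log^{1/\theta}(e/b)\}$ and $f(x)\propto\exp(-(1+x^2/\sigma^2)^{\theta/2})$, for any fixed $\theta>0$. Indeed, a small $\sigma$ puts the law of $2Z_0$ in $\mathcal C_T$. Moreover, $x\le T(b)$ implies $b\le e^{1-x^\theta}$, so (7) holds for small $\kappa$. The case $\theta=2$ is the Gaussian, and the same check covers the Laplace density with $\theta=1$.

### B. All Moments Known

**Corollary 1:** Let $T$ be regular. The optimal factor $1+T_\infty(\alpha)$ stays bounded as $\alpha\to0$ if and only if
$$\int_0^1\frac{db}{b\,T(b)}=\infty.\tag{9}$$

This follows because the monotonicity of $T$ gives, for $\alpha\le1/2$,
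$$\int_0^\alpha\frac{db}{bT(b)}\le\frac{\log2}{T_\infty(\alpha)}\le\int_0^{2\alpha}\frac{db}{bT(b)}.$$
Condition (9) is the analogue of Carleman's condition in the moment problem. When it fails, the remainder of the same integral determines the cost of privacy.

## V. Conclusion

For regular tails and bounded variance, we have determined up to universal constants how much $k$ exact moments can improve univariate private mean estimation in the worst case. The clipping radius of [2] is replaced by the harmonic sum (3). Regularity cannot simply be dropped, as Supplement H shows. Our results do not cover infinite variance, and in several dimensions we prove optimality only for sub-Gaussian tails.

## Supplementary Material

### A. Proof of Lemma 1

*1) An oscillating polynomial.* Let $h_1\ge\dots\ge h_m>0$ have sum $1/S$. These numbers are chosen in step 2. Define
$$A(y)=\begin{pmatrix}1&y\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-y&1\end{pmatrix},\qquad p(x)=S\,\big[A(h_mx)\cdots A(h_1x)\big]_{12},$$
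and $B=1/(2h_1)\ge S/2$. By induction, $p$ is odd of degree at most $2m-1$. Also $p'(0)=S\sum_ih_i=1$.

Direct substitution shows that $A(y)$ preserves the form $E_y(u,v)=u^2+v^2-yuv$. For $|y|,|y'|\le1$,
$$\tfrac12(u^2+v^2)\le E_y\le\tfrac32(u^2+v^2),\qquad E_{y'}\le(1+|y-y'|)E_y.$$
Consider a run of consecutive indices with $|h_ix|\le1$. Along it, the numbers $h_ix$ are monotone and have one sign, so their total variation is at most one. The product of the corresponding matrices therefore has norm at most $\sqrt{3e}<3$.

Put $\omega_i=\max\{1,2h_i|x|\}^2$. The factorization of $A$ gives $\|A(y)\|\le(1+|y|)^2$ and $\|A'(y)\|\le2(1+|y|)$. Thus $\|A(h_ix)\|\le\omega_i$ when $|h_ix|>1$, and $\|A'(h_ix)\|\le3\omega_i$ always.

The indices with $|h_ix|>1$ come first. Hence the matrix product over any run has norm at most $3\prod\omega_i$, with the product taken over that run. By the product rule,
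$$|p'(x)|\le27\prod_{i=1}^m\max\{1,2h_i|x|\}^2.\tag{10}$$

On $[-B,B]$ every $\omega_i$ equals one, so $|p|\le3S$ and $|p'|\le27$ there. This is property 1.

A term of $p''$ contains either three runs and two factors $A'$, or two runs and one factor $A''$, which has norm two. So $|p''|\le3^5S(\sum_ih_i)^2=243/S$ on $[-B,B]$. Since $B\ge S/2$, we get $\psi'(x)\ge1-243|x|/S$ for all $x\ne\pm B$. Property 2 follows by integration, because $\mathbb E|Z+z|\le6$ for $|z|\le5$ and $S\ge3000$.

*2) Choice of the steps.* We arrange that $2m-1\le k$ and
$$B\ge6t_0,\qquad |p'(x)|\le27\cdot2^{j/2}\quad\text{for }|x|\le6t_j,\ j\ge0.\tag{11}$$
If $t_0\le16T_k(a)$, take $m=1$. Then $p(x)=x$ and $B=S/2$, so (11) holds. From now on assume $t_0>16T_k(a)$.

By regularity, the increments $\Delta_j=\log_2(t_{j+1}/t_j)$ are nonnegative and nonincreasing. For each integer $1\le i\le k/4$, let $j_i$ be the first $j$ with $\Delta_j\le1/(4i)$, if there is one. The indices $i$ for which $j_i$ exists form an initial segment $1,\dots,m$. Put $b_i=t_{j_i}$, so that $t_0\le b_1\le\dots\le b_m$.

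The number $m_l=\#\{i:j_i\le l\}$ satisfies $m_l\Delta_l\le1/4$. Therefore
$$\log_2\prod_i\max\{1,t_j/b_i\}^2=2\sum_{l<j}m_l\Delta_l\le j/2.\tag{12}$$

Next, let $\nu_r$ count the indices $j<k$ with $2^rt_0\le t_j<2^{r+1}t_0$. If $\nu_r\ge2$, one of them has $\Delta_j\le1/(\nu_r-1)$. Then $b_i$ exists and is less than $2^{r+1}t_0$ for every $i\le(\nu_r-1)/4$. In all cases,
$$\nu_r\le4+4\,\#\{i:b_i<2^{r+1}t_0\}.$$
Summing geometric series gives
$$\frac1{T_k(a)}\le\sum_{r\ge0}\frac{\nu_r}{2^rt_0}\le\frac8{t_0}+16\sum_i\frac1{b_i}.$$
Hence $\Sigma:=\sum_i1/b_i\ge1/(32T_k(a))$, and in particular $m\ge1$.

Set $h_i=1/(S\Sigma b_i)$. These numbers are nonincreasing, sum to $1/S$, and satisfy $h_i\le1/(12b_i)$. Now (10) and (12) give (11).

*3) The bias.* Let $Y=Z+z$ with $|z|\le5$. Since $t_j\ge1$,
$$\int_{6t_j}^\infty\mathbb P(|Y|>x)\,dx\le\mathbb E(|Z|-t_j)_+\le2^{-j}a.$$
In particular, if the $t_j$ are bounded, then $|Y|\le6\sup_jt_j$ almost surely. In either case, splitting the integral at the points $6t_j$ and using (11) gives
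$$\mathbb E|p(Y)-\psi(Y)|\le\int_{6t_0}^\infty|p'(x)|\,\mathbb P(|Y|>x)\,dx\le27a\sum_{j\ge0}2^{(j+1)/2-j}\le131a.\qquad\blacksquare$$

### B. Proof of Theorem 1

Since $T_k(\alpha)$ decreases to $T_\infty(\alpha)$, it suffices to treat finite $k$. Step 3 is the exponential mechanism [13] with a score of sensitivity one. Step 4 is the Laplace mechanism with sensitivity $6S/n$. The two steps read disjoint samples, so the algorithm is $\varepsilon$-DP.

By the inequalities of Chebyshev and Hoeffding, at least $2n/3$ of the $X_i'$ lie within $2$ of $\mu$, except with probability $e^{-n/72}$. On this event some candidate scores at least $2n/3$, while every candidate farther than $5$ from $\mu$ scores at most $n/3$. So $z^*=\mu-\tilde\mu$ lies in $[-5,5]$, except with probability
$$e^{-n/72}+(2R+1)e^{-\varepsilon n/6}.$$
This is at most $\beta/2$ when $n\ge CN_k$.

Condition on such a $\tilde\mu$, and put $\Psi(z)=\mathbb E\psi(Z+z)$. Each $\psi(X_i-\tilde\mu)$ has mean $\Psi(z^*)$, variance at most $27^2$, and absolute value at most $3S$. Bernstein's inequality and the Laplace tail give $|V-\Psi(z^*)|\le2a$ with probability at least $1-\beta/2$, provided that
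$$n\ge C\log\frac1\beta\left(\frac1{a^2}+\frac S{\varepsilon a}\right).$$
By (5), the right side is $O(N_k)$.

Property 3 gives $|\Phi-\Psi|\le131a$ on $[-5,5]$. Thus $|\Phi(\widehat z)-V|\le|\Phi(z^*)-V|\le133a$, and so $|\Psi(\widehat z)-\Psi(z^*)|\le266a$. By property 2, $|\widehat\mu-\mu|\le532a\le\alpha$. $\blacksquare$

### C. Proof of Lemma 2

Form a list of frequencies $\omega$ consisting of three copies of $1/s$ and the numbers $2/t_j$ for $j<k$. If $k<\infty$, put $t=t_{k-1}$ and add $k$ copies of $8/t$. Since $k/t\le1/s$, the list has sum at most $13/s$. With $\operatorname{sinc}y=(\sin y)/y$, define
$$\rho(x)=\frac{14}{\pi s}\operatorname{sinc}\Big(\frac{14x}s\Big)\prod_\omega\operatorname{sinc}(\omega x).$$

The product over $\omega$ converges locally uniformly in $\mathbb C$. It is the characteristic function of a sum $U$ of independent uniform variables, and $|U|\le13/s$. The Fourier transform of $\rho$ at $\xi$ is therefore $\mathbb P(|\xi-U|\le14/s)$, which equals one near $\xi=0$.

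Let $\chi(y)=\min\{1,1/|y|\}$, so that $|\operatorname{sinc}|\le\chi$ and $|\operatorname{sinc}'|\le2\chi$. By the product rule, $w_0=-\rho'$ satisfies
$$|w_0(x)|\le\frac{Cs^2}{\max\{s,|x|\}^4}\ \prod_{j<k}\chi(2x/t_j)\cdot\chi(8x/t)^k,\tag{13}$$
where the last factor is absent if $k=\infty$.

Both $\rho$ and $w_0$ are $O(|x|^{-2k-4})$ at infinity, and they decay faster than every power if $k=\infty$. Differentiating the Fourier transform at zero gives $\int p\rho=p(0)$ for $\deg p\le k$. Integration by parts then gives $\int pw_0=p'(0)$.

Each $j<k$ with $t_j<|x|$ contributes a factor of at most $1/2$ to (13). If $k=\infty$, we may therefore take $w=w_0$.

If $k<\infty$, then $w_0$ obeys (6) on $[-t,t]$, and we move the rest of it into this interval. With $P_i$ the Legendre polynomials, let
$$\Lambda(x,y)=\frac1t\sum_{i=0}^k\big(i+\tfrac12\big)P_i(x/t)P_i(y/t).$$
Then $\int_{-t}^t\Lambda(x,y)p(y)\,dy=p(x)$ for all real $x$ and $\deg p\le k$. The standard bounds $|P_i|\le1$ on $[-1,1]$ and $|P_i(z)|\le(2|z|)^i$ outside it give
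$$|\Lambda(x,y)|\le t^{-1}(8|x|/t)^k\qquad(|y|\le t<|x|).$$
Set
$$w(y)=\mathbf 1_{|y|\le t}\Big(w_0(y)+\int_{|x|>t}\Lambda(x,y)\,w_0(x)\,dx\Big).$$
Then $\int pw=\int pw_0$ for $\deg p\le k$. By (13), the added integral is at most $C2^{-k}s^2t^{-4}$ in absolute value. For $|y|\le t$ we have $t\ge\max\{s,|y|\}$ and $J(y)\le k$, so (6) holds. $\blacksquare$

### D. Standard Reductions

We use the coupling argument of [3], [14]. Suppose that $\mathrm{TV}(P,Q)\le\eta$. Samples of size $n$ from $P$ and $Q$ can be coupled to differ in at most $4n\eta$ entries with probability at least $3/4$. By (1), an output event of probability at least $7/8$ under $Q$ then has probability at least $\frac12e^{-4\varepsilon n\eta}$ under $P$.

Apply this to the success events of an accurate algorithm. Two admissible populations within distance $\eta$, with means more than $2\alpha$ apart, force
$$n\ge\frac{\log(1/(2\beta))}{4\varepsilon\eta}.\tag{14}$$
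Likewise, $m$ admissible populations within distance $\eta$ of one common law, with means pairwise more than $2\alpha$ apart, force
$$n\ge\frac{\log(m/2)}{4\varepsilon\eta}.\tag{15}$$

Now let the reference have Fisher information $I<\infty$, and let $\alpha$ be small in terms of $I$. The reference and its translate by $\gamma=3\alpha$ have total variation distance at most $\gamma\sqrt I/2$ and Hellinger affinity at least $1-\gamma^2I/8$. Apply (14) and Le Cam's inequality $2\beta\ge\frac12(1-\gamma^2I/8)^{2n}$ to this pair. Apply (15) with $\eta=1$ to the integer translates. Together these give
$$n_k(\mathcal D_0)\ge c_I\left[\log\frac1\beta\Big(\frac1{\alpha^2}+\frac1{\varepsilon\alpha}\Big)+\frac{\log R}\varepsilon\right],\tag{16}$$
where $c_I>0$ depends only on $I$.

It remains to obtain the term containing $T_k(\alpha)$. In each proof below, $a\le1$ is a constant multiple of $\alpha$ with $a\ge\alpha$, and $s=T_k(a)$. If $s<1$, then (5) bounds $T_k(\alpha)$ by a constant, and (16) suffices. We may therefore assume
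$$1\le s\le t_0\le1/a.\tag{17}$$

### E. Proof of Theorem 2

The density $\cos^2(\pi x/2)$ on $[-1,1]$ lies in $\mathcal C_T$ and has $I=\pi^2$. It gives (16) with a universal constant.

For the remaining term, take $w$ from Lemma 2. By (6),
$$\int|x|^r|w|\le Cs^{r-1}\quad(r=0,1,2),\qquad\int_{|x|>t_j}|x||w|\le C2^{-j}.\tag{18}$$
Let $v(x)=\int_0^aw(x-y)\,dy$, so that $\int pv=p(a)-p(0)$ for $\deg p\le k$. The positive and negative parts $v_\pm$ have the same mass $\eta\le Ca/s$. Define
$$P=\frac{\delta_0+v_+(x)\,dx}{1+\eta},\qquad Q=\frac{\delta_a+v_-(x)\,dx}{1+\eta}.$$
These laws have the same first $k$ moments. The translate $Q-a$ shares its atom with $P$. Thus $P$ and $Q-a$ have equal central moments through order $k$, means that differ by $a$, and total variation distance at most $\eta$.

We now rescale them into the class. By (17) and (18), there is a universal $C_1$ such that, for $Y\sim P$ or $Y\sim Q$,
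$$\mathbb E|Y|\le C_1a,\qquad\mathbb EY^2\le C_1,\qquad\mathbb E(|Y|-2t_j)_+\le C_12^{-j}a.$$
Let $C_2=2C_1+2$ and $Z=(Y-\mathbb EY)/C_2$. Then $\mathbb EZ^2\le1$. For $b\ge a$, condition (2) follows from $\mathbb E|Z|\le a$. For $2^{-j-1}a\le b<2^{-j}a$, we have $T(b)\ge t_j\ge1$, so
$$\mathbb E(|Z|-T(b))_+\le C_2^{-1}\,\mathbb E(|Y|-2t_j)_+\le b.$$
Hence both centered laws lie in $\mathcal C_T$. Take either one as $\mathcal D_0$.

Choose $a=3C_2\alpha$. After division by $C_2$, the populations $P$ and $Q-a$ have means in $[-1,1]$ that are $3\alpha$ apart. By (14) and (5),
$$n_k(\mathcal D_0)\ge c\log\frac1\beta\cdot\frac{T_k(\alpha)}{\varepsilon\alpha}.$$
The harder of our two references proves the theorem. $\blacksquare$

### F. Proof of Theorem 3

The bound (16) applies to $f$. For the remaining term, put $r=\kappa/3$ and $\gamma=c_0\kappa^3a$, where $c_0\le1/5$ is a small universal constant. Choose $a$ so that $\gamma=3\alpha$. With $w$ from Lemma 2, let
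$$v(x)=\int_0^\gamma r^{-2}\,w\Big(\frac{x-y}r\Big)dy.$$
Then $\int pv=p(\gamma)-p(0)$ for $\deg p\le k$, and $\|v\|_1\le C\gamma/(rs)$.

Split $f=f_1+f_2$ with $f_2=\min\{f,f(rs)\}$. The part $f_1$ is supported in $[-rs,rs]$. Define
$$g=f_2+f_1(\cdot-\gamma)-f_1*v.$$
By construction, $\int pg=\int pf$ for $\deg p\le k$.

*1) Positivity.* Fix $x$ and put $\xi=\max\{s,|x|/(3r)\}$. The value $(f_1*v)(x)$ involves $w((x-y)/r)$ only for $|y|\le rs+\gamma\le2rs$. If $|x|\ge3rs$, these arguments have absolute value at least $\xi$. Otherwise $\xi=s$ and $J(\xi)=0$. In both cases (6) gives
$$|(f_1*v)(x)|\le C\gamma r^{-2}\xi^{-2}2^{-J(\xi)}.$$
This vanishes if $J(\xi)=\infty$. If $J(\xi)=j<\infty$, then $1\le\xi\le T(2^{-j}a)$, and (7) gives
$$f_2(x)\ge f(\kappa\xi)\ge\kappa a\,\xi^{-2}2^{-j}.$$
For small $c_0$ we conclude that $|f_1*v|\le f_2$. So $g$ is a probability density with mean zero, and
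$$0\le g\le2f_2+f_1(\cdot-\gamma).\tag{19}$$

*2) The tail condition.* By (19), every nondecreasing $\phi\ge0$ satisfies
$$\mathbb E_g\,\phi(|Z|)\le2\,\mathbb E\,\phi(|Z_0|+\gamma).\tag{20}$$
Recall that the law of $2Z_0$ lies in $\mathcal C_T$ and that $\gamma\le1/5$. Thus $g$ has variance at most $2(\frac12+\frac15)^2<1$, and
$$\mathbb E_g(|Z|-T(b))_+\le2\,\mathbb E(|Z_0|-T(b)/2)_+\le b.$$
Hence $g\in\mathcal C_T$.

*3) Distance.* Unimodality gives $f(rs)\le1/(2rs)$, and therefore
$$\|g-f(\cdot-\gamma)\|_1\le2\gamma f(rs)+\|v\|_1\le\frac{C\gamma}{\kappa s}.\tag{21}$$
The admissible populations $g$ and $f(\cdot-\gamma)$ have means $3\alpha$ apart. Now (14) and (5) finish the proof. $\blacksquare$

### G. Proof of Theorem 4

*1) Upper bound.* Again we may take $k$ finite. Let $\mathcal U$ be a $\frac12$-net of the unit sphere with $|\mathcal U|\le5^d$, and put $\|z\|_{\mathcal U}=\max_{u\in\mathcal U}|\langle u,z\rangle|\ge\|z\|/2$. Use Lemma 1 with $a=\alpha/2120$.

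Run step 3 of Algorithm 1 over a $1$-net of the ball of radius $R$, of size at most $(3R)^d$, with score
$$\min_{u\in\mathcal U}\#\{i:|\langle u,X_i'-\tilde\mu\rangle|\le3\}.$$
As in Supplement B, $z^*=\mu-\tilde\mu$ satisfies $\|z^*\|_{\mathcal U}\le5$, except with probability $5^de^{-n/72}+(3R)^de^{-\varepsilon n/6}$.

Put $V_u=\frac1n\sum_i\psi(\langle u,X_i-\tilde\mu\rangle)$ and
$$F(z)=\max_{u\in\mathcal U}\big|V_u-\mathbb E\,p(\langle u,Z+z\rangle)\big|.$$
The expectations are determined by the known moments, and $F$ has sensitivity $6S/n$. Draw $\widehat z$ from the convex body $\{\|z\|_{\mathcal U}\le5\}$ with density proportional to $\exp(-\varepsilon nF(z)/(12S))$, and return $\tilde\mu+\widehat z$. This algorithm is $\varepsilon$-DP.

With $n$ as in (8), Bernstein's inequality and a union bound put every $V_u$ within $a$ of its conditional mean, except with probability $\beta/3$. Lemma 1 then gives, on the body,
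$$\tfrac12\|z-z^*\|_{\mathcal U}-132a\le F(z)\le27\|z-z^*\|_{\mathcal U}+132a.$$
The map $z\mapsto z^*+(z-z^*)/108$ sends the body into itself and has Jacobian $108^{-d}$. It lowers $F$ by at least $a$ wherever $\|z-z^*\|_{\mathcal U}\ge1060a$. That region therefore has probability at most $108^de^{-\varepsilon na/(12S)}\le\beta/3$. Outside it, $\|\widehat z-z^*\|\le\alpha$.

*2) Lower bound.* Gaussian mean estimation needs $c(d+\log(1/\beta))/\alpha^2$ samples even without privacy. Applying (14) and (15) to Gaussian translates gives the terms $(d+\log(1/\beta))/(\varepsilon\alpha)$ and $d\log R/\varepsilon$, as in [4]. So we may again assume (17).

Take $g$ from Supplement F, with $f$ the density of $\mathcal N(0,\sigma^2)$ and $\gamma=5\alpha$. For a unit vector $u$, let $\mathcal D_u$ have law $g$ along $u$ and independent $\mathcal N(0,\sigma^2)$ coordinates on $u^\perp$. Its mixed moments through degree $k$ are Gaussian. By (19) and rotation invariance, (20) holds for each of its unit projections. Hence $\mathcal D_u$ is admissible.

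By (21), $\mathcal D_u-\gamma u$ is within distance $C\alpha/s$ of $\mathcal N(0,\sigma^2I_d)$. Apply (14) to this pair, and apply (15) to $e^{cd}$ unit vectors at mutual distance at least $1/2$. Together they give $n\ge c(d+\log(1/\beta))s/(\varepsilon\alpha)$, and (5) completes the proof. $\blacksquare$

### H. Regularity Cannot Be Dropped

Let $3\le k<\infty$ and $2\le K\le c/\alpha$. Put $T^\circ(b)=\min\{K,1/b\}$. Let $T(b)=T^\circ(b)$ for $b\ge2^{-k}\alpha$, and $T(b)=1/b$ for smaller $b$. Then $T_k(\alpha)=K/k$. We show that the privacy cost is nevertheless at least $cK/(\varepsilon\alpha)$.

Take the pair of Supplement E for $T^\circ$, two moments and accuracy $2\alpha$, and halve its scale. The resulting populations have compact support, means $3\alpha$ apart, and total variation distance $O(\alpha/K)$. Their centered laws $\mathcal D,\mathcal D'$ have variance at most $1/4$ and satisfy (2) for $T^\circ$ with right side $b/2$.

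By Vandermonde inversion, there is a signed measure $\lambda$ on $\{H,2H,\dots,(k+1)H\}$ with the same moments of orders $0,\dots,k$ as $\mathcal D-\mathcal D'$. The moments of orders $0,1,2$ vanish, so its weights are $O(H^{-3})$ as $H\to\infty$. Thus $\int(1+x^2)\,d|\lambda|\to0$.

Normalize and recenter $\mathcal D+\lambda_-$ and $\mathcal D'+\lambda_+$. The two laws now share $k$ moments. For large $H$ they have variance at most one, which gives (2) for $b<2^{-k}\alpha$. The margin $b/2$ gives (2) for the remaining $b$. Their translates by the original means are still within distance $O(\alpha/K)$, so (14) gives $n\ge cK\log(1/\beta)/(\varepsilon\alpha)$. $\blacksquare$
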